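# Intrinsic Stability under Ergodic Switching: A Sharp Lipschitz Threshold for Resilience to Time-Varying Time-Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-delays can destabilize a network whose governing rule switches in time. Reber and Webb proved that bounded delays cannot do so if every matrix assembled from rows of the network's Lipschitz matrices has spectral radius below one. This condition ignores how the network switches. We attach to each switching process a number $r$, never larger than the largest of these radii. If $r<1$, orbits merge almost surely under all sublinearly growing delays that are independent of the switching. Now suppose the interaction graph is strongly connected, is not a single cycle, and has edge weights bounded away from zero. Then the threshold is sharp for every stationary ergodic switching process: if $r>1$, some periodic delay sequence destabilizes, with positive probability, the linear network with the same Lipschitz matrices. Under these hypotheses independent switching minimizes $r$ among processes with a given marginal law. For finitely many modes we characterize the processes for which the Reber–Webb threshold cannot be improved, and show that they include all processes of zero entropy. For finite aperiodic Markov switching the improvement is strict apart from one explicit degenerate case, and a convergent hierarchy of tests determines $r$. The case $r=1$ is left open.

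## 1. Introduction

The elements of a neural, biological or communication network receive each other's signals late. The rule by which they respond also changes, as loads shift or gains fluctuate. Since the delays are seldom known in advance, it is useful to know when a network is stable whatever they turn out to be.

Bunimovich and Webb [3] showed that constant delays cannot destabilize a network whose Lipschitz matrix has spectral radius below one, a property called *intrinsic stability*. Reber and Webb [1] extended this to bounded time-varying delays and to switched networks. Without switching, closely related results, including a linear converse and unbounded delays, are classical for asynchronous iterations [4, 5]. Decay rates for positive systems with unbounded delays are given in [6].

The condition in [1] fails as soon as one mode has spectral radius at least one, however rarely that mode occurs. Carter, Murri, Reber and Webb [2] addressed this for independent, identically distributed (i.i.d.) modes. They showed that first-mean stability survives bounded i.i.d. delays if the expected Lipschitz matrix has spectral radius below one. Their condition is not necessary for almost sure stability. When the modes are correlated it is not sufficient either (see Example 2).

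The goal of this paper is to find the true threshold when the switching is an arbitrary stationary ergodic process. We define the *intrinsic radius* $r$ of a switching process. The condition $r<1$ is implied by that of [1], and it gives almost sure stability under sublinear delays that are independent of the switching (Main Result 1). For the *regular* networks described in the abstract, $r>1$ implies that periodic delays destabilize the associated linear network (Main Result 2).

For regular networks we also determine how $r$ depends on the memory of the switching. It is smallest for independent switching. With finitely many modes it equals the radius used in [1] whenever the switching has zero entropy (Main Result 3). For finite irreducible Markov chains it is the limit of a hierarchy with an explicit error bound (Main Result 4). In short, a network is protected from delays to the extent that its switching is hard to predict.

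Several ideas below come from earlier work. Small moments are a standard tool for the almost sure stability of jump linear systems [8]. The formula we obtain for independent switching is the known threshold for sums of random path products on trees [9, 10, 11]. Proving growth by embedding a Galton–Watson process is standard for branching random walks [12]. The hierarchy in Main Result 4 is modeled on the block estimates of Comets and Vargas for directed polymers [13]. We know of no earlier sharp delay-independent threshold for almost sure stability under general ergodic switching.

The paper is organized as follows. Section 2 defines delayed switched networks. Section 3 introduces the intrinsic radius and states the threshold theorems. Section 4 evaluates the radius and applies the results to neural networks. Section 5 discusses computation and Section 6 lists open questions. All proofs are in the Appendix.

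## 2. Switched Dynamical Networks

Let $(X_i,d_i)$, $1\le i\le n$, be metric spaces. Give $X=X_1\times\dots\times X_n$ the metric $d_{max}(\mathbf x,\mathbf y)=\max_i d_i(x_i,y_i)$.

**Definition 1 (Switched Network).** A nonnegative matrix $A=[a_{ij}]$ is a *Lipschitz matrix* of $F:X\to X$ if
$$d_i(F_i(\mathbf x),F_i(\mathbf y))\le\sum_j a_{ij}\,d_j(x_j,y_j)\qquad\text{for all } i,\mathbf x,\mathbf y .$$
A *switched network* is a set $M$ of maps of $X$, each with a chosen Lipschitz matrix in a compact set $S$. Its *graph* $G$ has an edge $i\to j$ if $a_{ij}>0$ for some $A\in S$. A *switching process* is a random sequence $F^{(k)}\in M$, $k\ge1$, with Lipschitz matrices $A^{(k)}$.

Nonrandom sequences are allowed. All probabilistic hypotheses on the switching refer to the sequence $(A^{(k)})$.

**Definition 2 (Time-Delayed Orbit).** A *delay sequence* is a sequence of matrices $D^{(k)}=[d^{(k)}_{ij}]$ of nonnegative integers. Put $\tau_{ij}(k)=k-1-d_{ij}^{(k)}$. The *orbit* of a bounded history $(\mathbf x^t)_{t\le0}$ is given by
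$$x_i^k=F_i^{(k)}\big(x_1^{\tau_{i1}(k)},\dots,x_n^{\tau_{in}(k)}\big),\qquad k\ge1 .$$
The *depth* $\ell$ is defined by $\ell(t)=0$ for $t\le 0$ and $\ell(k)=1+\min_{i,j}\ell(\tau_{ij}(k))$ for $k\ge1$.

Following [1], let $RI(S)$ be the set of matrices whose $i$th row, for each $i$, is the $i$th row of some member of $S$. Write
$$\rho_{RI}=\max_{A\in RI(S)}\rho(A),$$
where $\rho$ is the spectral radius. The result we improve is the following.

**Theorem 1 (Reber–Webb [1, Main Result 3]).** *Suppose the maps in $M$ share a fixed point and $\rho_{RI}<1$. Under any switching and any delays bounded by $L$, every orbit converges to this point, with exponential rate at most $\rho_{RI}^{1/(L+1)}$.*

Our converse results use one structural hypothesis.

**Definition 3 (Regular Network).** The set $S$ is *regular* if $G$ is strongly connected, $G$ is not a single cycle, and there is $K\ge1$ such that $1/K\le a_{ij}\le K$ for every $A\in S$ and every edge $i\to j$.

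## 3. Time-Varying Time-Delays and the Intrinsic Radius

A delay sequence decides which past values feed into a given present value. We record finite pieces of this dependence as follows.

**Definition 4 (Circuit).** A *site* is a pair $(i,t)$ of a node $i$ and a time $t\ge1$. A *circuit* $\Gamma$ is a finite, nonrandom set of sites with a distinguished *root*. Each site $(i,t)$ of $\Gamma$ has one *arc* for each edge $i\to j$ of $G$. This arc either leads to a site $(j,t')$ of $\Gamma$ with $t'<t$, or is an *exit*. Every site must be reachable from the root.

Given $\lambda>0$, this arc has weight $a^{(t)}_{ij}/\lambda$. The weight of a path is the product of the weights of its arcs. For an exit $e$, let $w(e)$ be the total weight of the paths from the root whose last arc is $e$.

**Definition 5 (Intrinsic Radius).** For $0<s\le1$ let
$$\Psi_\Gamma(s,\lambda)=\mathbb E\sum_{e\text{ exit}}w(e)^s,\qquad R(s)=\inf\Big\{\lambda>0:\ \sup_\Gamma\Psi_\Gamma(s,\lambda)<\infty\Big\}.$$
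The *intrinsic radius* of the switching process is $r=\inf_{0<s\le1}R(s)$.

Section 4 gives formulas and tests for $r$ that do not require a supremum over all circuits.

**Main Result 1 (Stability under Time-Varying Time-Delays).** *Every switching process satisfies $r\le\rho_{RI}$. Suppose $r<\lambda<1$ and the delay sequence is independent of the switching. Then there are a constant $\kappa$ and an almost surely finite random variable $C$ such that any two orbits satisfy*
$$d_{max}(\mathbf x^k,\mathbf y^k)\le C\,k^{\kappa}\lambda^{\ell(k)}\sup_{t\le0}d_{max}(\mathbf x^t,\mathbf y^t),\qquad k\ge1. \tag{1}$$
*Consequently, the following hold almost surely.*

1. *If the delays are bounded by $L$, then $\limsup_k d_{max}(\mathbf x^k,\mathbf y^k)^{1/k}\le r^{1/(L+1)}$.*
2. *If $\max_{ij}d_{ij}^{(k)}=o(k)$, then $d_{max}(\mathbf x^k,\mathbf y^k)\to0$.*

*In either case a fixed point shared by the maps in $M$ attracts every orbit.*

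Nonrandom sequences are automatically independent. Thus Main Result 1 contains Theorem 1, including its rate. The next result shows that no better threshold can be extracted from the Lipschitz matrices.

**Main Result 2 (Sharpness for Ergodic Switching).** *Let $S$ be regular and let $(A^{(k)})$ be stationary and ergodic. If $r>1$, there is a nonrandom periodic delay sequence with the following property. The orbit of the linear network $F^{(k)}(\mathbf x)=A^{(k)}\mathbf x$ with constant history $(1,\dots,1)$ satisfies*
$$\limsup_{k\to\infty}\frac1k\log\|\mathbf x^k\|_\infty>0$$
*with positive probability. This probability is one if the process is ergodic under every power of the shift.*

Multiplying all Lipschitz matrices by $c$ multiplies $r$ by $c$. So in this setting $1/r$ is the exact gain margin. Below it, no sublinear independent delays can destabilize the network. Above it, periodic delays already destabilize the linear network. A particular nonlinear or signed network may still be stable when $r>1$, since its Lipschitz matrices do not record cancellations.

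**Example 1 (The Hypotheses on the Delays).** Let $n=1$ and $F^{(k)}(x)=a_kx$. Take the $a_k$ independent, equal to $2$ with probability $0.6$ and to $1/8$ otherwise. Since $\mathbb E\log a_k<0$, we have $\mathbb Ea_k^s<1$ for small $s$. Hence $r<1$ by Proposition 1 below.

If each update reads the latest earlier time at which the gain was $2$, the delays are almost surely sublinear and the orbit of $1$ diverges. So independence cannot simply be dropped.

If instead $x^k=a_kx^{\lfloor k/2\rfloor}$, the times form a binary tree. The times with gain $2$ form a supercritical percolation on it, so the orbit of $1$ is unbounded with positive probability. Thus $o(k)$ cannot be replaced by the classical requirement $\tau_{ij}(k)\to\infty$.

## 4. Independent, Zero-Entropy and Markov Switching

We begin with an explicit test, which needs no regularity. For a stationary process put
$$B_s=\big[\mathbb E\,(a_{ij}^{(1)})^s\big],\qquad r_{ind}=\inf_{0<s\le1}\rho(B_s)^{1/s}.$$

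**Proposition 1 (A Linear Test).** *Let $A^{(k)}=A(\sigma_k)$, where $(\sigma_k)$ is a stationary Markov chain. Let $0<s\le1$ and $\lambda>0$. Suppose there are bounded measurable functions $u_1,\dots,u_n\ge1$ such that, almost surely,*
$$\mathbb E\Big[\sum_j a_{ij}(\sigma_1)^s\,u_j(\sigma_1)\ \Big|\ \sigma_{1+h}\Big]\le\lambda^s u_i(\sigma_{1+h})\qquad\text{for all } i \text{ and all } h\ge1. \tag{2}$$
*Then $R(s)\le\lambda$. If $\lambda<1$, then (1) also holds when $D^{(k)}$ is a function of $k$ and $\sigma_k$. In particular, i.i.d. switching satisfies $r\le r_{ind}$.*

Taking $\sigma_k=(A^{(k)},D^{(k)})$ covers the model of [2]. The condition in [2] is the case $s=1$ of $\rho(B_s)<1$, and it yields first-mean stability. For almost sure stability any $s\in(0,1]$ suffices.

Now let $(\sigma_k)$ be a stationary ergodic process on $\{1,\dots,q\}$ in which every *mode* has positive probability. Given matrices $A_1,\dots,A_q$, we take $S=\{A_1,\dots,A_q\}$ and $A^{(k)}=A_{\sigma_k}$.

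**Definition 6 (Guessable Switching).** Let $p_0=1$ and
$$p_m=\sup_{t_1<\dots<t_{qm}}\mathbb P\big[(\sigma_{t_1},\dots,\sigma_{t_{qm}})=(1,\dots,q,\ \dots,\ 1,\dots,q)\big],$$
where the times are nonrandom. The process is *guessable* if $\limsup_m p_m^{1/m}=1$.

**Main Result 3 (Memory and the Intrinsic Radius).** *Let $S$ be regular and the switching stationary and ergodic.*

1. *We have $r_{ind}\le r\le\rho_{RI}$, and $r=r_{ind}$ for i.i.d. switching.*
2. *A process on $q$ modes satisfies $r=\rho_{RI}$ for every regular choice of $A_1,\dots,A_q$, in every dimension, if and only if it is guessable. Every such process of zero entropy is guessable.*
3. *If $(\sigma_k)$ is a finite irreducible aperiodic Markov chain, then $r=\rho_{RI}$ if and only if $A_1,\dots,A_q$ have a common positive eigenvector with a common eigenvalue.*

By part 1, correlations between modes can never lower the intrinsic radius. By part 2, the threshold in Theorem 1 is optimal for periodic, quasi-periodic and all other zero-entropy switching on finitely many modes. This is so even though the destabilizing delays are periodic and are chosen without seeing the realization. By part 3, that threshold is strictly conservative for aperiodic Markov switching outside one degenerate case.

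For Markov chains, circuits of bounded size determine $r$ to any accuracy. Let $w_m(e)$ be the part of $w(e)$ that comes from paths with at least $m$ arcs. Put $N_m=1+n+\dots+n^{m-1}$ and
$$\Phi_m(s,\lambda)=\sup\Big\{\mathbb E\sum_e w_m(e)^s:\ \Gamma\text{ has at most }N_m\text{ sites}\Big\}.$$

**Main Result 4 (A Convergent Hierarchy for Markov Switching).** *Let $S$ be regular. Let $(\sigma_k)$ be a stationary irreducible finite Markov chain with smallest stationary probability $\pi_*$. Put $s_0=\log\rho(G)/\log(nK^2)$, where $\rho(G)>1$ is the spectral radius of the adjacency matrix of $G$. Define*
$$r_m=\inf\{\lambda>0:\ \Phi_m(s,\lambda)<\pi_*\text{ for some }s\in[s_0,1]\}.$$
*Then for every $m\ge1$,*
$$r\le r_m\le r\,e^{C_0/m},\qquad C_0=2n\log(2nK^2)+s_0^{-1}\log(1/\pi_*).$$

### 4.1 Application: Cohen–Grossberg Networks with Fluctuating Gain

**Example 2.** Consider the two-neuron network
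$$F^{(k)}(\mathbf x)=\xi_k\begin{bmatrix}\tanh x_1-\tanh x_2\\ \tanh x_1+\tanh x_2\end{bmatrix},\qquad A^{(k)}=\xi_k\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$
The gain $\xi_k$ is stationary and ergodic. It equals $9$ with probability $0.1$ and $0.01$ otherwise. Without delays the network and its linear counterpart are almost surely stable, because $\log2+\mathbb E\log\xi_1<0$. However, $\rho_{RI}=18$ and $\rho(\mathbb EA^{(1)})=1.818$, so neither [1] nor [2] applies.

Suppose the gain is a Markov chain, and let $\beta<1$ be the probability that a high gain is followed by another. A low gain is then followed by a high gain with probability $(1-\beta)/9$. The chain is reversible.

If $\beta\le0.13$, the conditional probability of a high gain at any lag is at most $0.13$. Thus (2) holds with $s=1/2$, $u_i\equiv1$ and $\lambda^{1/2}=2(3\cdot0.13+0.1\cdot0.87)=0.954$. Hence $r<0.92$.

If $\beta\ge0.6$, then $r>1$. To see this, note that the convex function $2\mathbb E\xi_1^s$ exceeds $1.026$ at $s=0.2$ and equals $0.78$ at $s=0.5$. It therefore exceeds $1.026$ on $(0,0.2]$, and so does $R(s)$ by Lemma 2. For $s\ge0.2$, use the circuit with zero delays on $m$ consecutive times. It gives $\Psi_\Gamma\ge0.1\,\beta^{m-1}(18/\lambda)^{sm}$, so $R(s)\ge18\beta^{1/s}>1.39$.

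| Switching, with high gain 10% of the time | Radius | Effect of independent delays |
|---|---|---|
| Independent | $r\le0.61$ | stable under all sublinear delays |
| Markov, $\beta\le0.13$ | $r<0.92$ | stable under all sublinear delays |
| Markov, $\beta\ge0.6$ | $r>1$ | periodic delays destabilize the linear network |
| Zero entropy | $r=18$ | periodic delays destabilize the linear network |

Dividing the gains by $2$ gives $\rho(\mathbb EA^{(1)})=0.909$. The two lower bounds on $R(s)$ become $(2\mathbb E\xi_1^s)^{1/s}/2$ and $9\beta^{1/s}$. The first exceeds $2$ for all sufficiently small $s$. For the remaining $s$, the second exceeds $2$ once $\beta$ is close to $1$. So the condition of [2] does not carry over to Markov switching.

## 5. Analytical and Computational Considerations

The results can be applied to a regular network with stationary ergodic switching as follows.

*Step 1:* Find Lipschitz matrices for the undelayed maps. If $\rho_{RI}<1$, stability follows from Main Result 1. For zero-entropy switching on finitely many modes, this test is sharp.

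*Step 2:* Compute $r_{ind}$. This involves only $n\times n$ matrices, and $\log\rho(B_s)$ is convex in $s$ [15]. If $r_{ind}>1$, delays can destabilize the linear network whatever the correlations are. For i.i.d. switching this test is sharp.

*Step 3:* For a finite aperiodic Markov chain, try (2), which is linear in $u$ for fixed $s$ and $\lambda$. If this is inconclusive, use Main Result 4. Apart from the gaps between the times they occupy, there are finitely many circuits with at most $N_m$ sites. The gaps enter only through powers of the transition matrix, which converge geometrically. So $\Phi_m$ can be evaluated to any accuracy by a finite computation. Its cost grows very quickly with $m$, and we make no claim of efficiency.

## 6. Conclusion

For regular networks with stationary ergodic switching, one number separates almost sure resilience to independent delays from instability of the associated linear network. This number lies between an explicit function of the marginal law and the row-independent radius of [1]. Where it lies depends on the memory of the switching.

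We have not decided the case $r=1$. Our converse does not cover networks that fail to be regular, such as those whose links vanish at random times. It would also be useful to have an efficient algorithm for Markov switching, and a sharp criterion that takes the signs of the interactions into account.

## 7. Appendix

We repeatedly use the inequality $(\sum_a y_a)^s\le\sum_a y_a^s$ for $y_a\ge0$ and $0<s\le1$.

### 7.1 Appendix A: Stability

*Proof of Main Result 1.* Blondel and Nesterov [7, Theorem 2] proved that a compact set of nonnegative matrices with independently chosen rows has joint spectral radius equal to the largest spectral radius of its members. We apply this to $RI(S)$.

Let $\lambda>\rho_{RI}$, and define $(\mathcal T\mathbf v)_i=\max_{A\in S}(A\mathbf v)_i$. Then $\mathcal T^m\mathbf 1$ is a product of $m$ members of $RI(S)$ applied to $\mathbf 1$. So $\mathbf v=\sum_{m\ge0}\lambda^{-m}\mathcal T^m\mathbf 1$ converges. It satisfies $\mathbf v\ge\mathbf1$ and $A\mathbf v\le\lambda\mathbf v$ for all $A\in S$. By induction on $t$, the paths from a site $(i,t)$ to the exits of a circuit have total weight at most $v_i$. Hence $r\le R(1)\le\rho_{RI}$.

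Now let $r<\lambda<1$. Choose $s$ with $Q=\sup_\Gamma\Psi_\Gamma(s,\lambda)<\infty$. Define $z_i(t)=1$ for $t\le0$, and
$$z_i(k)=\lambda^{-1}\sum_j a^{(k)}_{ij}\,z_j(\tau_{ij}(k)),\qquad k\ge1 .$$
Condition on the delays, which does not change the law of the switching. The sites on which $z_i(k)$ depends form a circuit, whose exits are the arcs to times $t\le0$. In this circuit $z_i(k)=\sum_e w(e)$. Therefore $\mathbb Ez_i(k)^s\le Q$, and $\mathbb P[z_i(k)>k^{2/s}]\le Q/k^2$. By the Borel–Cantelli lemma, $z_i(k)\le Ck^{2/s}$ for all $i$ and $k\ge1$, with $C$ almost surely finite.

Let $U=\sup_{t\le0}d_{max}(\mathbf x^t,\mathbf y^t)$. Since $\lambda^{\ell(\tau_{ij}(k))}\le\lambda^{\ell(k)-1}$, the Lipschitz inequality and induction on $k$ give
$$d_i(x_i^k,y_i^k)\le U\lambda^{\ell(k)}z_i(k).$$
This proves (1).

If the delays are at most $L$, then $\ell(k)\ge k/(L+1)$. Letting $\lambda\downarrow r$ along a sequence gives the first consequence.

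If the delays are $o(k)$, then for each $\epsilon\in(0,1)$ there is $k_\epsilon$ such that $\tau_{ij}(k)\ge(1-\epsilon)k$ for $k\ge k_\epsilon$. Hence $\ell(k)\ge\log(k/k_\epsilon)/\log\frac1{1-\epsilon}$. So $\ell(k)/\log k\to\infty$, which gives the second consequence. Finally, a shared fixed point is a constant orbit. ∎

*Proof of Proposition 1.* Fix a circuit. Let $Y_i(t)$ be the sum of the $s$th powers of the weights of all paths from $(i,t)$ to an exit. Then $\sum_ew(e)^s$ is at most the value of $Y$ at the root. We claim that
$$\mathbb E[Y_i(t)\mid\sigma_t]\le\lambda^{-s}\sum_j a_{ij}(\sigma_t)^su_j(\sigma_t). \tag{3}$$

Write $Y_i(t)=\lambda^{-s}\sum_ja_{ij}(\sigma_t)^sY'_j$. If the arc for $j$ is an exit, then $Y_j'=1\le u_j(\sigma_t)$. Otherwise $Y_j'=Y_j(t')$ with $t'<t$. In that case the Markov property, the inductive hypothesis and (2) give
$$\mathbb E[Y_j(t')\mid\sigma_t]=\mathbb E\big[\,\mathbb E[Y_j(t')\mid\sigma_{t'}]\,\big|\,\sigma_t\big]\le u_j(\sigma_t).$$
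This proves (3), so $R(s)\le\lambda$.

Suppose $D^{(k)}$ is a function of $k$ and $\sigma_k$. Then $\tau_{ij}(t)$ is determined by $\sigma_t$, and $z_j(t')$ is a function of $\sigma_1,\dots,\sigma_{t'}$. The same induction proves (3) with $z_i(t)^s$ in place of $Y_i(t)$. The proof of (1) then applies unchanged.

For i.i.d. switching and $\lambda^s>\rho(B_s)$, the constant vector $\mathbf u=\sum_{m\ge0}\lambda^{-sm}B_s^m\mathbf 1$ satisfies (2). ∎

### 7.2 Appendix B: Instability

In this subsection $S$ is regular and the switching is stationary and ergodic. We first connect circuits that are driven by independent copies of the switching. We then show that long delays imitate this independence.

**Definition 7 (Diagram).** A *diagram* $\Delta$ consists of circuits $\Gamma_1,\dots,\Gamma_N$ and a nonempty finite set of *terminals*. The root of $\Gamma_1$ lies at node $1$. An exit of $\Gamma_a$ on an edge $i\to j$ is treated in one of three ways:

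- it is discarded;
- it is joined to the root of some $\Gamma_b$ with $b>a$, provided that root lies at node $j$;
- it is joined to a terminal, provided $j=1$.

Every terminal must be reachable from the root of $\Gamma_1$. Each circuit is driven by its own independent copy of the switching.

Let $w(v)$ be the total weight of the paths from the root of $\Gamma_1$ to the terminal $v$. With $\lambda$ fixed, put
$$\Psi_\Delta(s)=\mathbb E\sum_vw(v)^s,\qquad s\ge0.$$
By regularity each $w(v)$ lies between two positive constants. So $\log\Psi_\Delta$ is convex, and its absolute value is at most a constant times $1+s$.

We use two operations. The *product* $\Delta\Delta'$ replaces each terminal of $\Delta$ by a separate copy of $\Delta'$. By independence,
$$\Psi_{\Delta\Delta'}=\Psi_\Delta\Psi_{\Delta'}. \tag{4}$$
The *merge* $\bar\Delta$ identifies all terminals of $\Delta$. Its only terminal has weight $\sum_vw(v)$. By Jensen's inequality,
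$$\Psi_{\bar\Delta}(s)\ge\Psi_\Delta(1)^s\qquad\text{for }s\ge1. \tag{5}$$

**Lemma 1 (Realizing a Diagram).** *Let $f$ be a continuous function of the terminal weights of $\Delta$, and let $\epsilon>0$. The circuits can be translated to disjoint intervals of positive times, with $\Gamma_a$ later than $\Gamma_b$ for $a<b$, so that the following holds. When all circuits are driven by the single sequence $(A^{(k)})$, the expectation of $f$ is at least its expectation in $\Delta$ minus $\epsilon$.*

*Proof.* Suppose all circuits lie in the time interval $[1,T_0]$, and let $H\ge T_0$. Translate $\Gamma_a$ by an integer chosen uniformly from $[2(N-a)H,\,2(N-a)H+H)$. Make these choices independently of each other and of the switching. The translated circuits are ordered as required.

The quantity $f$ is a continuous function of $N$ blocks, each in the compact space $S^{T_0}$. Consider first a product $\prod_af_a$ of continuous functions of the separate blocks. Averaging over the translations gives
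$$\mathbb E\prod_a\Big(\frac1H\sum_t f_a\big(A^{(t+1)},\dots,A^{(t+T_0)}\big)\Big),$$
where each sum runs over $H$ consecutive integers. By stationarity and the ergodic theorem, each bounded factor converges in $L^1$ to $\mathbb Ef_a$ as $H\to\infty$. So the expression tends to $\prod_a\mathbb Ef_a$.

By the Stone–Weierstrass theorem, the averaged expectation of $f$ tends to its expectation under independence. For large $H$, any choice of translations that does at least as well as the average has the required property. ∎

**Lemma 2 (Circuits and Diagrams).** *Let $0<s\le1$ and $c=\min\{1,(K\lambda)^{-2n}\}$.*

1. *If $\lambda<R(s)$, some diagram has $\Psi_\Delta(s)>1$.*
2. *If $\lambda>R(s)$, every circuit has $\Psi_\Gamma(s,\lambda)\le c^{-s}$.*
3. *$R(s)\ge\rho(B_s)^{1/s}$.*

*Proof.* Given a circuit $\Gamma$, precede it by a chain of one-site circuits that follows a shortest walk from node $1$ to the node of its root. Follow each exit of $\Gamma$ by a separate such chain leading to node $1$, and end each chain in its own terminal. Discard the unused exits. At most $2n$ arcs have been added to each path, so
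$$\Psi_\Delta(s)\ge c^s\Psi_\Gamma(s,\lambda). \tag{6}$$
This proves part 1.

Now let $\lambda>R(s)$. A diagram translated as in Lemma 1 becomes a single circuit, after unreachable sites are deleted. Each terminal weight is a sum of exit weights of this circuit, and different terminals use different exits. Lemma 1 therefore gives $\Psi_\Delta(s)\le\sup_\Gamma\Psi_\Gamma(s,\lambda)<\infty$ for every diagram. Applying this to the powers of $\Delta$ and using (4), we get $\Psi_\Delta(s)\le1$. Together with (6), this proves part 2.

For part 3, arrange one-site circuits in a tree that has one terminal for each closed walk of length $m$ at node $1$. This diagram has $\Psi_\Delta(s)=\lambda^{-sm}(B_s^m)_{11}$, which is at most $1$ whenever $\lambda>R(s)$. Since $B_s$ is irreducible, $\limsup_m (B_s^m)_{11}^{1/m}=\rho(B_s)$. ∎

In Lemma 2 the diagram depends on $s$. The key step is to find one diagram that works for all exponents at once, including exponents above $1$.

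**Lemma 3 (One Diagram for All Exponents).** *If $\lambda<r$, some diagram has $\inf_{s\ge0}\Psi_\Delta(s)>1$.*

*Proof.* For each $s\in(0,1]$, Lemma 2 gives a diagram with $\Psi_\Delta(s)>1$. One also exists for $s=0$. Indeed, $G$ is not a cycle, so the tree used above has at least two terminals for some $m$.

By continuity and compactness, there are diagrams $\Delta_1,\dots,\Delta_p$ such that each $s\in[0,1]$ satisfies $\Psi_{\Delta_a}(s)>1$ for some $a$. Let $\Delta_0$ be the merge of a diagram with $\Psi_\Delta(1)>1$. Put $\Lambda_a=\log\Psi_{\Delta_a}$. By (5), there is $\delta>0$ with
$$\max_{0\le a\le p}\Lambda_a(s)\ge\delta(1+s)\qquad\text{for all }s\ge0 .$$

Consider the set of $\mathbf y\in\mathbb R^{p+1}$ for which some $s\ge0$ satisfies $y_a\ge\Lambda_a(s)-\delta(1+s)$ for all $a$. This set is convex and misses the open negative orthant. A separating hyperplane gives a probability vector $(\theta_a)$ with
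$$\sum_a\theta_a\Lambda_a(s)\ge\delta(1+s)\qquad\text{for all }s\ge0.$$
Each $|\Lambda_a(s)|$ is at most a constant times $1+s$. So we may take the $\theta_a$ rational, at the cost of halving $\delta$. Let $J$ be a common denominator. By (4), the product of $J\theta_a$ copies of each $\Delta_a$ is the required diagram. ∎

*Proof of Main Result 2.* Fix $\lambda\in(1,r)$ and take $\Delta$ from Lemma 3. We use Cramér's theorem in the following form [14]. For bounded i.i.d. real variables $Y_a$,
$$\lim_{k\to\infty}\frac1k\log\mathbb P[Y_1+\dots+Y_k\ge0]=\inf_{s\ge0}\log\mathbb Ee^{sY_1}.$$

Let $Y_1$ be the logarithm of the weight of a uniformly chosen terminal of $\Delta$. Then
$$\lim_{k\to\infty}\frac1k\log\mathbb E\,\#\{\text{terminals }v\text{ of }\Delta^k: w(v)\ge1\}=\inf_{s\ge0}\log\Psi_\Delta(s)>0 .$$
After replacing $\Delta$ by a power, we may assume that the expected number of its terminals with weight at least $1$ exceeds one. In particular, $\Delta$ has at least two terminals. The Galton–Watson process whose offspring variable is this number survives with some probability $\eta>0$.

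Choose $b\in(0,1]$ below all possible terminal weights of $\Delta$. Let $Z_k$ be the total terminal weight of $\Delta^k$, so that $Z_k\ge b^k$ always. For $k_0\le k$, the diagram $\Delta^{k_0}$ has at least $2^{k_0}$ terminals, each of weight at least $b^{k_0}$. Each starts an independent copy of the Galton–Watson process. If one of these survives, then $Z_k\ge b^{k_0}$. Therefore
$$\mathbb E\log Z_k\ge\big(k_0+k(1-\eta)^{2^{k_0}}\big)\log b .$$

Let $Z$ be the same total weight, computed with arc weights $a_{ij}$ instead of $a_{ij}/\lambda$. Every path to a terminal of $\Delta^k$ has at least $k$ arcs, so $Z\ge\lambda^kZ_k$. Choosing first $k_0$ and then $k$ large gives $\mathbb E\log Z>0$.

Apply Lemma 1 to the merge of $\Delta^k$, with these unscaled weights and $f=\log$. We obtain a placement in time for which $\mathbb E\log Z>0$ under the true switching. Let $T$ be the time of the root, and put the terminal at node $1$ and time $0$.

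Define delays at the times $1,\dots,T$ as follows. Whenever an arc leads from $(i,t)$ to $(j,t')$, set $d^{(t)}_{ij}=t-1-t'$. Set all other delays equal to $0$, and extend the sequence with period $T$.

All terms in the linear recursion are nonnegative. Hence
$$x_1^{(m+1)T}\ge Z^{(m)}x_1^{mT},$$
where $Z^{(m)}$ is $Z$ evaluated on the switching shifted by $mT$. By Birkhoff's theorem, $m^{-1}\sum_{a<m}\log Z^{(a)}$ converges almost surely to a variable with mean $\mathbb E\log Z>0$. This limit is positive with positive probability. It is constant if the $T$th power of the shift is ergodic. ∎

### 7.3 Appendix C: Evaluating the Radius

*Proof of Main Result 3.* Part 1 follows from Lemma 2, Main Result 1 and Proposition 1.

For parts 2 and 3, let $A^*\in RI(S)$ have spectral radius $\rho_{RI}$. Suppose its $i$th row comes from the mode $\alpha(i)$. By regularity $A^*$ is irreducible, so it has a positive Perron vector $\mathbf v$.

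*Guessable switching has $r=\rho_{RI}$.* Choose times $t_1<\dots<t_{qm}$ at which the pattern in Definition 6 occurs with probability at least $p_m/2$. For $1\le b\le m$, let layer $b$ consist of the sites $(i,t_{q(b-1)+\alpha(i)})$. Lead the arcs of layer $b$ to layer $b-1$, and make the arcs of layer $1$ exits. Take the root at node $1$ in layer $m$, and keep the reachable sites.

When the pattern occurs,
$$\sum_ew(e)=\lambda^{-m}\big((A^*)^m\mathbf 1\big)_1\ge c\,(\rho_{RI}/\lambda)^m,\qquad c=v_1/\max_iv_i .$$
Thus $\Psi_\Gamma(s,\lambda)\ge\frac12p_mc^s(\rho_{RI}/\lambda)^{sm}$. For $\lambda<\rho_{RI}$ this is unbounded in $m$. Hence $R(s)\ge\rho_{RI}$ for every $s$.

*Other switching can have $r<\rho_{RI}$.* If the process is not guessable, then $p_m\le C\theta^m$ for some $C\ge1$ and $\theta\in(0,1)$. Choose $\epsilon>0$ with $\epsilon+\theta<1$. Take $2q$ nodes, arranged in pairs indexed by $\alpha$ modulo $q$. Each node of pair $\alpha$ has an edge to both nodes of pair $\alpha-1$. These edges have weight $1/2$ in mode $\alpha$ and weight $\epsilon/2$ in every other mode. This network is regular and $\rho_{RI}=1$.

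A circuit contains at most $2^m$ paths with $m$ arcs from the root. Read in increasing time, each contains $N\ge m/q-2$ disjoint blocks of arcs that start from the pairs $1,\dots,q$ in order. Let $I_a$ indicate that the modes at the times of block $a$ are $1,\dots,q$. The expected weight of the path is at most
$$(2\lambda)^{-m}\,\mathbb E\prod_{a=1}^N(\epsilon+I_a)\le(2\lambda)^{-m}\sum_{j=0}^N\binom Nj\epsilon^{N-j}p_j\le C(2\lambda)^{-m}(\epsilon+\theta)^N .$$
Summing over paths and over $m$ gives $R(1)\le(\epsilon+\theta)^{1/q}<1$.

*Zero entropy implies guessability.* Let $H_N$ be the Shannon entropy of $(\sigma_1,\dots,\sigma_N)$, so that $H_N=o(N)$. Every mode recurs almost surely. So for some $W$, a window of length $W$ contains $1,\dots,q$ as a subsequence with probability at least $3/4$.

Put $N=2mW$ and split $[1,N]$ into $2m$ windows. By Markov's inequality, with probability at least $1/2$, at least $m$ windows contain this subsequence. By the same inequality, with probability at least $3/4$, the observed word of length $N$ has probability at least $e^{-4H_N}$. Some word has both properties. Hence $p_m\ge e^{-4H_{2mW}}=e^{-o(m)}$. This completes part 2.

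*Part 3.* Suppose the matrices share a positive eigenvector and its eigenvalue. That eigenvalue is then $\rho_{RI}$. The circuit with zero delays on $m$ consecutive times has total exit weight at least a constant times $(\rho_{RI}/\lambda)^m$. So $r=\rho_{RI}$.

Suppose they do not. We have $A_\alpha\mathbf v\le\rho_{RI}\mathbf v$ for every $\alpha$. Otherwise, replacing one row of $A^*$ would give an irreducible member of $RI(S)$ with larger spectral radius. Thus the matrices with entries
$$\tilde a_{ij}=\frac{a_{ij}v_j}{\rho_{RI}\,v_i}$$
have row sums at most $1$. By assumption, some row $i_0$ of some mode $\alpha_0$ has sum $1-\delta<1$. Let $b\in(0,1]$ be a lower bound for $\tilde a_{ij}$ on edges. Choose $h_0$ and $\eta>0$ such that $\mathbb P[\sigma_{t-h}=\alpha_0\mid\sigma_t]\ge\eta$ whenever $h_0\le h<t$. Put $m_0=h_0+n+1$.

Fix a circuit. Let $Q_m(i,t)$ be the total $\tilde a$-weight of the paths with $m$ arcs from the site $(i,t)$. It is nonincreasing in $m$, with $Q_0=1$. Choose a walk in $G$ from $i$ to $i_0$ of length between $h_0$ and $h_0+n$, and follow it in the circuit from $(i,t)$.

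If the walk meets an exit, then $Q_{m_0}(i,t)\le1-b^{m_0}$. Otherwise it ends at a nonrandom site $(i_0,t')$ with $t'\le t-h_0$. In that case $Q_{m_0}(i,t)\le1-b^{m_0}\delta$ whenever $\sigma_{t'}=\alpha_0$. In both cases
$$\mathbb E[Q_{m_0}(i,t)\mid\sigma_t]\le\theta:=1-b^{m_0}\delta\eta<1 .$$

The weight of a path arriving at $(i,t)$ depends only on modes after time $t$, while $Q_{m_0}(i,t)$ depends only on modes up to time $t$. By the Markov property, $\mathbb EQ_{m+m_0}\le\theta\,\mathbb EQ_m$ at the root. Therefore
$$\Psi_\Gamma(1,\lambda)\le\frac{\max_iv_i}{\min_iv_i}\sum_{m\ge1}(\rho_{RI}/\lambda)^m\,\theta^{\lfloor m/m_0\rfloor}.$$
It follows that $r\le R(1)\le\rho_{RI}\,\theta^{1/m_0}<\rho_{RI}$. ∎

### 7.4 Appendix D: The Markov Hierarchy

*Proof of Main Result 4.* Let $f\ge0$ depend on the modes after time $t$, and let $g\ge0$ depend on the modes up to time $t$. These variables are conditionally independent given $\sigma_t$, and $\mathbb E[g\mid\sigma_t]\le\mathbb Eg/\pi_*$. Hence
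$$\mathbb E[fg]\le\pi_*^{-1}\,\mathbb Ef\,\mathbb Eg. \tag{7}$$

Suppose $\Phi_m(s,\lambda)<\pi_*$. Let $V_N<\infty$ be the supremum of $\Psi_\Gamma(s,\lambda)$ over circuits with at most $N$ sites. Given such a circuit $\Gamma$, let $\Gamma'$ consist of the sites that can be reached from the root by at most $m-1$ arcs. Then $\Gamma'$ is a circuit with at most $N_m$ sites. Its exits are of two kinds: exits of $\Gamma$, and arcs $e$ leading to a site of $\Gamma$ outside $\Gamma'$.

Every path in $\Gamma'$ from the root that ends with an exit of the second kind has at least $m$ arcs. For such an exit $e$, let $\Gamma_e$ be the circuit of all sites of $\Gamma$ reachable from the endpoint of $e$. Split each path of $\Gamma$ at the first arc that leaves $\Gamma'$. Subadditivity of $y\mapsto y^s$ gives
$$\sum_{e'}w_\Gamma(e')^s\le\sum_{e\text{ of first kind}}w_{\Gamma'}(e)^s+\sum_{e\text{ of second kind}}w_{\Gamma'}(e)^s\sum_{e'}w_{\Gamma_e}(e')^s .$$
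Here $w_{\Gamma'}(e)$ depends only on modes later than the root of $\Gamma_e$. So (7) applies to each term of the last sum over $e$, and
$$V_N\le V_{N_m}+\pi_*^{-1}\Phi_m(s,\lambda)\,V_N .$$
Thus $V_N$ is bounded independently of $N$, and $R(s)\le\lambda$. This proves $r\le r_m$.

For the other inequality, note that $R(1)\le\rho_{RI}\le nK$. For $s<s_0$, Lemma 2 gives $R(s)\ge\rho(G)^{1/s}/K>nK$. So $r$ is the infimum of $R(s)$ over those $s\in[s_0,1]$ with $R(s)\le nK$.

Take such an $s$, and let $R(s)<\lambda\le2nK$. By Lemma 2, every circuit satisfies $\Psi_\Gamma(s,\lambda)\le(2nK^2)^{2ns}$. For $x>0$, replacing $\lambda$ by $\lambda e^x$ multiplies the weight of a path with at least $m$ arcs by at most $e^{-mx}$. Therefore
$$\Phi_m(s,\lambda e^x)\le e^{-smx}(2nK^2)^{2ns},$$
which is less than $\pi_*$ when $x>C_0/m$. Letting $\lambda\downarrow R(s)$ and taking the infimum over $s$ gives $r_m\le re^{C_0/m}$. ∎
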